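# A Short Proof of the Convergence Rate of Density-Convoluted Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— The density-convoluted support vector machine (DCSVM) is a classifier based on a kernel-smoothed hinge loss. Wang, Zhou, Gu and Zou proved that its elastic-net penalized version has squared estimation error $O_p(s\log p/n)$ under a sub-exponential random design. We give a short, self-contained proof of this theorem under the same assumptions. We subtract a multiple of the $\ell_1$ norm from the empirical process before maximizing it. The expected maximum is then so small that one application of Markov's inequality suffices. The proof needs no preliminary cone argument and no concentration inequality for suprema, and it quotes no result from empirical process theory. It also gives explicit constants and a failure probability of at most $1/p$.**

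***Index Terms*— Classification, DCSVM, elastic net, Lipschitz loss, rate of convergence, ultra-high dimension.**

## I. Introduction

Classification problems in genomics and related fields often have far more predictors than observations, and only a few of the predictors matter. A common approach combines a large-margin loss with a sparse penalty. Given labels $y_i\in\{-1,1\}$ and predictors $\mathbf x_i\in\mathbb R^p$, the elastic-net support vector machine (SVM) solves

$$\min_{\beta_0,\boldsymbol\beta}\ \frac1n\sum_{i=1}^n L\big(y_i(\beta_0+\mathbf x_i^{\mathrm T}\boldsymbol\beta)\big)+\lambda_0\|\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1, \tag{I.1}$$

where $L(t)=(1-t)_+$. For $\lambda_0=0$, [11] obtained the estimation rate $\sqrt{s\log p/n}$, where $s$ is the number of relevant predictors. Wang, Zhou, Gu and Zou [14] convolved $L$ with a kernel, which makes (I.1) much faster to solve. Their main theorem shows that the resulting DCSVM has the same rate. The method has since been developed for decentralized data [5] and for statistical inference [15].

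Proofs of such rates for convex Lipschitz losses usually bound an empirical process by symmetrization, the contraction theorem [8] and a maximal inequality. Over an $\ell_1$ ball of radius $R$, this bounds the expected supremum by a multiple of $R\sqrt{\log p/n}$. The penalty can absorb a fluctuation of size $\lambda R$. With $\lambda=c_0\sqrt{\log p/n}$, Markov's inequality therefore bounds the failure probability only by a multiple of $1/c_0$. This does not vanish for fixed $c_0$, so a further probabilistic argument is needed.

There are two standard ways to supply it. The proof in [14] applies Hoeffding and Bernstein bounds to the gradient, in order to confine the error to a cone beforehand. A separate cone step also appears in [1] and [7]. Van de Geer [12], [13] instead applies a concentration inequality for the supremum; see also [3], and [6] for general norm penalties. Her argument is the most economical one known to us and the closest to ours.

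In this paper we show that neither addition is necessary. We move part of the $\ell_1$ penalty inside the supremum and maximize over a Euclidean ball. The expectation is then bounded by a sum of soft-thresholded coordinates, which is smaller than the tolerated fluctuation by a factor of $p$. Markov's inequality now suffices, and the single event it produces handles the directions inside and outside the cone together. The passage from the loss to a linear process is proved directly in a few lines. Table I compares the arguments.

**TABLE I. Probabilistic ingredients of the three arguments**

| Task | Wang et al. [14] | van de Geer [12], [13] | This paper |
|---|---|---|---|
| Passing to a linear process | Symmetrization and contraction theorems (quoted) | Symmetrization and contraction theorems (quoted) | One replacement step (proved) |
| Bounding the linear process | Maximal inequality | Maximal inequality | One scalar exponential moment |
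| Making the failure probability vanish | Hoeffding and Bernstein bounds, a cone step, then Markov's inequality | Concentration inequality for suprema (quoted) | Markov's inequality |

## II. Density-Convoluted SVM

### A. Notation and Definitions

Vectors in $\mathbb R^{p+1}$ are indexed by $0,1,\dots,p$, with $0$ reserved for the intercept. The norms $\|\mathbf u\|_1$ and $\|\mathbf u\|_2$ include this coordinate. For $\mathbb A\subset\{1,\dots,p\}$, we write $\mathbf u_{\mathbb A}$ for the corresponding subvector and put $\mathbb A^c=\{1,\dots,p\}\setminus\mathbb A$. Thus

$$\|\mathbf u\|_1=|u_0|+\|\mathbf u_{\mathbb A}\|_1+\|\mathbf u_{\mathbb A^c}\|_1 .$$

We also use $t_+=\max\{t,0\}$ and $\|X\|_{\psi_1}=\inf\{t>0:\mathbb E e^{|X|/t}\le2\}$.

Let $(y,\mathbf x)$ be a generic observation. We absorb the label and the intercept by setting

$$\mathbf z=y(1,\mathbf x^{\mathrm T})^{\mathrm T},\qquad \mathbf z_i=y_i(1,\mathbf x_i^{\mathrm T})^{\mathrm T},\qquad \boldsymbol\theta=(\beta_0,\boldsymbol\beta^{\mathrm T})^{\mathrm T}.$$

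Finally, $\sigma,\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the data.

### B. Sparse Density-Convoluted SVM

Let $K$ be a continuous symmetric probability density with a finite first absolute moment. Let $h>0$ be a bandwidth, which may depend on $n$. The convoluted loss is $L_h(t)=\int(1-t-hv)_+K(v)\,\mathrm dv$. Differentiation gives

$$L_h'(t)=-\int_{-\infty}^{(1-t)/h}K(v)\,\mathrm dv\in[-1,0],\qquad L_h''(t)=\frac1hK\Big(\frac{1-t}h\Big)\ge0 .$$

Hence $L_h$ is convex, 1-Lipschitz and twice continuously differentiable. For $\lambda_0\ge0$ and $\lambda>0$, the elastic-net DCSVM is

$$\hat{\boldsymbol\theta}\in\operatorname*{argmin}_{\boldsymbol\theta}\ \frac1n\sum_{i=1}^nL_h(\mathbf z_i^{\mathrm T}\boldsymbol\theta)+\lambda_0\|\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1. \tag{II.1}$$

Its target $\boldsymbol\theta^*=(\beta_0^*,\boldsymbol\beta^{*\mathrm T})^{\mathrm T}$ minimizes $\mathbb EL_h(\mathbf z^{\mathrm T}\boldsymbol\theta)$. From now on $\mathbb A$ is the support of $\boldsymbol\beta^*$ and $s=|\mathbb A|$. As in [14], $s\ge1$ may depend on $n$, and $p\to\infty$ as $n\to\infty$.

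We center the loss at the target by defining

$$g(\mathbf z,\mathbf u)=L_h\big(\mathbf z^{\mathrm T}(\boldsymbol\theta^*+\mathbf u)\big)-L_h(\mathbf z^{\mathrm T}\boldsymbol\theta^*),$$

$$G_n(\mathbf u)=\frac1n\sum_{i=1}^ng(\mathbf z_i,\mathbf u),\qquad G(\mathbf u)=\mathbb Eg(\mathbf z,\mathbf u).$$

Then $G\ge0$, $G(\mathbf 0)=G_n(\mathbf 0)=0$, and

$$|g(\mathbf z,\mathbf u)-g(\mathbf z,\mathbf v)|\le|\mathbf z^{\mathrm T}(\mathbf u-\mathbf v)|. \tag{II.2}$$

## III. Theoretical Studies

We work under the two assumptions of [14]. The first concerns the design.

*Assumption 1:* The observations $(y_i,\mathbf x_i)$ are independent copies of $(y,\mathbf x)$, with $\mathbb E\mathbf x=\mathbf 0$. For some constant $m_0$, we have $\|\mathbf a^{\mathrm T}\mathbf x\|_{\psi_1}\le m_0$ whenever $\|\mathbf a\|_2\le1$.

Put $m=\max\{m_0,1/\log2\}$. Since $|z_0|=1$ and $|z_j|=|x_j|$ for $j\ge1$, Assumption 1 gives

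$$\mathbb Ee^{|z_j|/m}\le2,\qquad j=0,\dots,p. \tag{III.1}$$

The second assumption concerns the information matrix $I(\boldsymbol\theta)=\mathbb E[L_h''(\mathbf z^{\mathrm T}\boldsymbol\theta)\mathbf z\mathbf z^{\mathrm T}]$ and the cone

$$\mathcal S_{\mathbb A}=\{\mathbf u\in\mathbb R^{p+1}:\|\mathbf u_{\mathbb A^c}\|_1\le3\|\mathbf u_{\mathbb A}\|_1+|u_0|\}.$$

*Assumption 2:* There is a constant $\rho>0$ such that, for each fixed $C>0$ and all large $n$,

$$\lambda_{\min}\big(I(\boldsymbol\theta^*+\mathbf u)\big)\ge\rho\quad\text{for all }\mathbf u\in\mathcal S_{\mathbb A}\text{ with }\|\mathbf u\|_2^2\le C\,\frac{s\log p}n. \tag{III.2}$$

In [14] the neighborhood is written as $\|\mathbf u\|_2^2=O(s\log p/n)$, and (III.2) spells this out. The following statement is Theorem 1 of [14], with explicit constants added.

*Theorem 1:* Suppose that Assumptions 1 and 2 hold and $s\log p=o(n)$. Fix any $c_0\ge32m$, set $\lambda=c_0\sqrt{\log p/n}$, and let $8\lambda_0\|\boldsymbol\beta^*\|_\infty\le\lambda$. For all large $n$, with probability at least $1-1/p$, problem (II.1) has a solution and every solution satisfies

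$$|\hat\beta_0-\beta_0^*|^2+\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2\le\frac{16c_0^2}{\rho^2}\cdot\frac{s\log p}n.$$

In particular, the left side is $O_p(s\log p/n)$.

Here "large $n$" means only that $p\ge3$, that $\lambda\le16m$, and that (III.2) holds with $C=16c_0^2/\rho^2$. The kernel and the bandwidth enter the bound only through $\rho$ and $s$.

The proof uses two lemmas, both under Assumption 1. The first compares the centered loss with a linear process in the presence of an arbitrary offset $b$.

*Lemma 1:* For every nonempty compact $\mathcal U\subset\mathbb R^{p+1}$ and every continuous $b:\mathcal U\to\mathbb R$,

$$\mathbb E\max_{\mathbf u\in\mathcal U}\Big\{b(\mathbf u)+\sum_{i=1}^n\big[G(\mathbf u)-g(\mathbf z_i,\mathbf u)\big]\Big\}\le\mathbb E\max_{\mathbf u\in\mathcal U}\Big\{b(\mathbf u)+2\sum_{i=1}^n\sigma_i\mathbf z_i^{\mathrm T}\mathbf u\Big\}.$$

Taking $b$ to be a negative multiple of the $\ell_1$ norm gives the only event that we need.

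*Lemma 2:* Let $r>0$, $p\ge3$ and $32m\sqrt{\log p/n}\le\lambda\le16m$. With probability at least $1-1/p$,

$$G_n(\mathbf u)\ge G(\mathbf u)-\frac\lambda4\|\mathbf u\|_1\quad\text{for all }\mathbf u\text{ with }\|\mathbf u\|_2=r. \tag{III.3}$$

All three proofs are in the Appendix. Several of their ideas come from earlier work. Localization by convexity is used in [12], [6] and [14]. Deducing a lasso bound from an $\ell_1$-weighted inequality like (III.3) follows [3] and [13]. In [13] the weighted inequality comes from concentration and peeling, and it is noted there that convexity allows the peeling to be dropped.

The inequality in Lemma 1 is not new: it follows from symmetrization and the contraction lemma of Meir and Zhang [10]. We borrow their induction over observations and merge the two steps by using an independent copy of the maximizer, a device familiar from stability arguments [2]. Negative quadratic offsets inside a supremum are studied in [9], and expectations of soft-thresholded coordinates appear in the Gaussian width calculations of [4]. Our contribution is to use an $\ell_1$ offset to obtain (III.3) from a first-moment bound.

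## IV. Discussion

We have derived the convergence rate of the elastic-net DCSVM from one comparison of expectations, one scalar moment bound and convexity. The argument uses less than the theorem assumes. The design enters only through independence and the coordinatewise bound (III.1), so the predictors need not be centered or jointly sub-exponential. The condition $s\log p=o(n)$ serves only to ensure that $\lambda\le16m$.

Smoothness of the loss and Assumption 2 are used only to obtain the growth bound (A.1.1) below. The conclusion therefore holds for every convex 1-Lipschitz loss whose excess risk satisfies (A.1.1), including the hinge loss when it does so. It would be interesting to see whether a sorted-$\ell_1$ offset gives an equally short proof of the sharper rate $s\log(p/s)/n$ considered in [7].

## Appendix

### A. Proof of Theorem 1

Put $r=4\lambda\sqrt s/\rho$, so that $r^2$ is the asserted bound. Take $n$ large enough that $p\ge3$, $\lambda\le16m$, and (III.2) holds with $C=16c_0^2/\rho^2$.

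We first record what Assumption 2 gives. Taylor's formula for $L_h$ and Tonelli's theorem yield

$$G(\mathbf u)=\mathbb E\big[L_h'(\mathbf z^{\mathrm T}\boldsymbol\theta^*)\mathbf z^{\mathrm T}\mathbf u\big]+\int_0^1(1-t)\,\mathbf u^{\mathrm T}I(\boldsymbol\theta^*+t\mathbf u)\mathbf u\,\mathrm dt.$$

By dominated convergence, the first term is the derivative of $t\mapsto G(t\mathbf u)$ at its minimizer $t=0$, so it vanishes. Since $\mathcal S_{\mathbb A}$ is a cone, (III.2) implies

$$G(\mathbf u)\ge\frac{\rho r^2}2\quad\text{for all }\mathbf u\in\mathcal S_{\mathbb A}\text{ with }\|\mathbf u\|_2=r. \tag{A.1.1}$$

Let $D(\mathbf u)$ be the objective in (II.1) at $\boldsymbol\theta^*+\mathbf u$ minus its value at $\boldsymbol\theta^*$. The ridge term contributes at least $2\lambda_0\sum_{j\ge1}\beta_j^*u_j\ge-\frac\lambda4\|\mathbf u\|_1$. The lasso term contributes at least $\lambda(\|\mathbf u_{\mathbb A^c}\|_1-\|\mathbf u_{\mathbb A}\|_1)$. On the event of Lemma 2, every $\mathbf u$ with $\|\mathbf u\|_2=r$ therefore satisfies

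$$\begin{aligned}D(\mathbf u)&\ge G(\mathbf u)-\frac\lambda2\|\mathbf u\|_1+\lambda\big(\|\mathbf u_{\mathbb A^c}\|_1-\|\mathbf u_{\mathbb A}\|_1\big)\\&=G(\mathbf u)+\frac\lambda2\big(\|\mathbf u_{\mathbb A^c}\|_1-3\|\mathbf u_{\mathbb A}\|_1-|u_0|\big).\end{aligned}$$

If $\mathbf u\notin\mathcal S_{\mathbb A}$, the last bracket is positive and $G(\mathbf u)\ge0$, so $D(\mathbf u)>0$. If $\mathbf u\in\mathcal S_{\mathbb A}$, the Cauchy–Schwarz inequality gives $3\|\mathbf u_{\mathbb A}\|_1+|u_0|\le\sqrt{9s+1}\,r<4\sqrt s\,r$. Together with (A.1.1), this yields

$$D(\mathbf u)>\frac{\rho r^2}2-2\lambda\sqrt s\,r=0.$$

Thus $D>0$ on the whole sphere of radius $r$. Now $D$ is convex and $D(\mathbf 0)=0$. For $\|\mathbf v\|_2\ge r$ and $t=r/\|\mathbf v\|_2$, it follows that $0<D(t\mathbf v)\le tD(\mathbf v)$. Hence the continuous function $D$ attains its minimum, and every minimizer has Euclidean norm less than $r$. The $O_p$ statement follows because $p\to\infty$. □

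### B. Proof of Lemma 1

By (II.2) and (III.1), both expressions in braces are integrable and continuous in $\mathbf u$. Applying monotone convergence along finite sets that increase to a dense subset of $\mathcal U$, we may assume that $\mathcal U$ is finite.

First let $n=1$. Averaging over the two values of the sign gives

$$M(\mathbf z):=\mathbb E_\sigma\max_{\mathbf u\in\mathcal U}\{b(\mathbf u)+2\sigma\mathbf z^{\mathrm T}\mathbf u\}=\max_{\mathbf u,\mathbf v\in\mathcal U}\Big\{\frac{b(\mathbf u)+b(\mathbf v)}2+\mathbf z^{\mathrm T}(\mathbf u-\mathbf v)\Big\}.$$

Since $\mathbf u$ and $\mathbf v$ can be interchanged, the last term may be replaced by its absolute value. By (II.2),

$$M(\mathbf z)\ge\frac{b(\mathbf u)+b(\mathbf v)}2+g(\mathbf z,\mathbf v)-g(\mathbf z,\mathbf u)\quad\text{for all }\mathbf u,\mathbf v\in\mathcal U. \tag{A.2.1}$$

Let $\mathbf U=\mathbf U(\mathbf z)$ maximize $b+G-g(\mathbf z,\cdot)$ over $\mathcal U$, with ties broken in a fixed order. Let $\mathbf V$ have the same law as $\mathbf U$ and be independent of $\mathbf z$. Then

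$$\mathbb Eb(\mathbf V)=\mathbb Eb(\mathbf U),\qquad\mathbb Eg(\mathbf z,\mathbf V)=\mathbb EG(\mathbf V)=\mathbb EG(\mathbf U).$$

Substituting $(\mathbf U,\mathbf V)$ into (A.2.1) and taking expectations gives

$$\mathbb EM(\mathbf z)\ge\mathbb E\big[b(\mathbf U)+G(\mathbf U)-g(\mathbf z,\mathbf U)\big].$$

This is the claim for $n=1$ and any $b$.

For general $n$ and $0\le k\le n$, put

$$T_k=\mathbb E\max_{\mathbf u\in\mathcal U}\Big\{b(\mathbf u)+2\sum_{i\le k}\sigma_i\mathbf z_i^{\mathrm T}\mathbf u+\sum_{i>k}\big[G(\mathbf u)-g(\mathbf z_i,\mathbf u)\big]\Big\}.$$

For $k\ge1$, condition on $(\mathbf z_i,\sigma_i)_{i\ne k}$ and absorb the terms with $i\ne k$ into $b$. The case $n=1$ gives $T_{k-1}\le T_k$. Hence $T_0\le T_n$, as required. □

### C. Proof of Lemma 2

Put $a=\lambda/8$ and $\tau=na^2/(8m^2)$. The conditions on $\lambda$ say that $a\le2m$ and $\tau\ge2\log p$. Define

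$$Z=\max_{\|\mathbf u\|_2\le r}\big\{G(\mathbf u)-G_n(\mathbf u)-a\|\mathbf u\|_1\big\},\qquad\mathbf w=\frac2n\sum_{i=1}^n\sigma_i\mathbf z_i.$$

The choice $\mathbf u=\mathbf 0$ shows that $Z\ge0$. Applying Lemma 1 with $b(\mathbf u)=-na\|\mathbf u\|_1$, and using $|u_j|\le r$, we get

$$\mathbb EZ\le\mathbb E\max_{\|\mathbf u\|_2\le r}\sum_{j=0}^p(|w_j|-a)|u_j|\le r\sum_{j=0}^p\mathbb E(|w_j|-a)_+. \tag{A.3.1}$$

It remains to bound one summand. For $|c|\le1$ and real $v$, the power series of $\cosh$ gives

$$\cosh(cv)-1\le c^2(\cosh v-1)\le\frac{c^2}2\big(e^{|v|}-1\big).$$

By (III.1), for $|t|\le1/m$,

$$\mathbb Ee^{t\sigma z_j}=\mathbb E\cosh(tz_j)\le1+\frac{t^2m^2}2\le e^{t^2m^2/2}.$$

Take $\gamma=2\tau/a$ and $t=2\gamma/n=a/(2m^2)\le1/m$. Independence gives $\mathbb Ee^{\pm\gamma w_j}\le e^{nt^2m^2/2}=e^\tau$. Since $v_+\le e^{\gamma v}/\gamma$,

$$\mathbb E(|w_j|-a)_+\le\frac{e^{-\gamma a}}\gamma\,\mathbb E\big[e^{\gamma w_j}+e^{-\gamma w_j}\big]\le\frac a\tau e^{-\tau}. \tag{A.3.2}$$

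Markov's inequality, (A.3.1) and (A.3.2) now yield

$$\mathrm P(Z>ar)\le\frac{(p+1)e^{-\tau}}\tau\le\frac{p+1}{2p^2\log p}\le\frac1p.$$

Suppose that $Z\le ar$ and $\|\mathbf u\|_2=r$. Then $r\le\|\mathbf u\|_1$, so

$$G(\mathbf u)-G_n(\mathbf u)\le a\|\mathbf u\|_1+ar\le2a\|\mathbf u\|_1=\frac\lambda4\|\mathbf u\|_1.$$

This is (III.3). □
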